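# How Many Factors Can a Realized Regression Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how strong the relevant factors must be for exact model selection in a high-frequency regression with semimartingale betas. Suppose there are $n$ observations, $p$ candidate factors, at most $q\le\sqrt n$ relevant ones, and price jumps with activity index $r<2$. Up to logarithmic factors, the minimax threshold for the squared $L^2$ norm of a beta path is $q/n+n^{-2/3}+(\log p)/n+n^{r-2}$. This holds if $\log p\le\sqrt{n/q}$, and for all $\log p=o(n)$ if $q$ is bounded. The upper bound extends the oracle property of Kolokolov and Yu (2026) to a diverging number of factors, vanishing betas and infinite-variation jumps. The lower bound shows that, up to logarithms, no procedure can uniformly select more than $\sqrt n$ factors.

**JEL Classifications:** C14, C22, C52, C58

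**Keywords:** high-frequency regressions, model selection, oracle property, weak factors, minimax lower bounds

## 1 Introduction

Intraday returns are now available for hundreds of asset pricing factors (Aleti, 2023). Deciding which of them drive a given asset is a selection problem in which every coefficient is a random path. When many factors matter, most must be weak, because together they explain a bounded amount of variance. A theory for this setting must therefore allow both many relevant factors and small betas.

Kolokolov and Yu (2026), henceforth KY, approximate the beta paths by splines and apply a group-wise truncated $\ell_1$-penalty. Their Theorem 5 states that the global minimizer has the oracle property of Fan and Li (2001). It treats a fixed number of relevant factors, betas that do not vanish, and jumps of finite variation. KY leave faster growth in model complexity open.

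In this paper, we answer that question and find the weakest signals that can be selected. In the range given in the abstract, and up to logarithmic factors, uniformly consistent selection is possible if and only if the squared $L^2$ norms of the relevant betas dominate
$$
\frac qn+n^{-2/3}+\frac{\log p}{n}+\Lambda^2n^{r-2}. \tag{1}
$$
Here $\Lambda$ bounds the combined jump activity of any $q$ of the processes. With $q$ equally strong factors the squared norms are at most of order $1/q$, so the limit on $q$ is about $\sqrt n$. A static Gaussian regression has threshold $(\log p)/n$ and accommodates nearly $n/\log p$ factors (Wainwright, 2009).

The first term of (1) is our main finding. It comes from feedback between returns and betas. A beta that rises with the product of the factor return and the residual can generate almost the same data as one that starts at a hidden value and falls with that product. The two descriptions assign different variances to the residual, much as invertible and noninvertible moving averages do. The discrepancy accumulates over the $q$ factors and can imitate a further beta of size about $\sqrt{q/n}$.

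The threshold is attained by a rule that compares least-squares fits on blocks of observations. The blocks are long, and the strong betas are approximated on them with an error far larger than the weak signals. We show that this error affects selection only at second order, and that a weak semimartingale beta is itself well enough approximated on long blocks.

Our results relate to three lines of work. The first is high-frequency regression (Aït-Sahalia et al., 2020). Kim et al. (2026) estimate high-dimensional integrated betas with element-wise error of order $q(q+s)(\log p)^{3/2}/\sqrt n$, where $s$ is the sparsity of the precision matrix; see also Shin and Kim (2025). An integrated beta can vanish for a relevant factor, so these results do not identify the model. Zhu (2026) obtains screening guarantees and a lower bound for the support at a single time point. We study exact recovery over the whole interval.

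The second is minimax theory for semimartingales. Reiß et al. (2015) test for a constant beta with one regressor. Their squared separation rate for Hölder-$1/2$ alternatives is also $n^{-2/3}$, although their lower bound does not apply to our class. We follow Bull (2017) in defining risk for a random signal, and we use the construction of Jacod and Reiß (2014) for the last term of (1).

The third is high-dimensional statistics. Xue and Qu (2012) and Klopp and Pensky (2015) study sparse varying-coefficient models with deterministic coefficient functions. For static regressions, Khamaru et al. (2021) show that an adaptive design can inflate the squared error of one coordinate by the dimension; see also Lin et al. (2023). That is the closest precedent we know for the term $q/n$. Our construction is different: it has a uniformly nondegenerate spot covariance, and the feedback acts through betas of bounded volatility.

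Section 2 sets out the model. Section 3 gives the method and the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Continuous-Time Regression Model

We observe a response $Y=X_0$ and covariates $X=(X_1,\dots,X_p)^\top$ at the times $i/n$, $0\le i\le n$. They form an Itô semimartingale on a filtered space satisfying the usual conditions:
$$
X_{j,t}=X_{j,0}+\int_0^tb_{j,s}\,ds+X^c_{j,t}+J_{j,t},\qquad 0\le j\le p. \tag{2}
$$
Here $X_j^c$ is the continuous local martingale part, and the joint jump measure has compensator $F_t(dz)\,dt$. Fix $r\in[0,2)$. If $r\le1$, $J_j$ is the sum of the jumps of $X_j$. If $r>1$, jumps of absolute size at most one are compensated. The regression is
$$
Y^c_t=\int_0^t\beta_{s-}^\top\,dX^c_s+Z_t,\qquad\langle Z,X^c\rangle=0. \tag{3}
$$
Let $c_t$ be the spot covariance of $X^c$ and $\widetilde\sigma_t^2$ the spot variance of $Z$. There is a nonrandom set $S$ with $|S|\le q$ such that $\beta_j\equiv0$ for $j\notin S$. The numbers $p,q,\Lambda\ge1$ may depend on $n$, while $L\ge1$ is fixed. We write $\|\cdot\|$ for the Euclidean norm.

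**Assumption 1.** For all $t\in[0,1]$:

(i) $|b_{j,t}|\le L$ for all $j$, and $\widetilde\sigma_t^2\le L$;

(ii) every principal submatrix of $c_t$ of order at most $2q$ has its eigenvalues in $[1/L,L]$;

(iii) $\sum_{j\in A}\int(|z_j|^r\wedge1)F_t(dz)\le\Lambda$ for every $A\subseteq\{0,\dots,p\}$ with $|A|\le q$, where $0^0=0$.

Co-jumps are unrestricted, and no regression structure is imposed on them. If each factor has its own jumps, then $\Lambda$ is of order $q$.

Put $S_j=S\setminus\{j\}$. The betas of $X_j$ on $X_{S_j}$ are $\theta_0=\beta_S$ and, for $j\ge1$, $\theta_j=(c_{S_jS_j})^{-1}c_{S_jj}$.

**Assumption 2.** For $0\le j\le p$, we have $\|\theta_{j,t}\|\le L$ and
$$
\theta_{j,t}=\theta_{j,0}+\int_0^t\alpha_{j,s}\,ds+M_{j,t}+\Phi_{j,t}, \tag{4}
$$
where all terms are adapted and:

(i) $\int_0^1\|\alpha_{j,s}\|^2ds\le L$;

(ii) $M_j$ is a continuous martingale with $d\,\mathrm{tr}\langle M_j\rangle_t\le L\,dt$;

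(iii) $\|\Phi_{j,t}-\Phi_{j,s}\|\le V_t-V_s$ for $s\le t$, where $V$ is one adapted, increasing, càdlàg process with $\mathbb E[V_t-V_s\mid\mathcal F_s]\le L(t-s)$.

Thus the betas may jump, co-jump with $c$, and depend on past returns. For fixed $q$, the localized conditions of KY, read uniformly in $n$, imply both assumptions with $r<1$ and bounded $\Lambda$. Indeed, Itô's formula gives (4), with $V$ a multiple of the summed jump sizes of $\beta$ and $c$.

Let $\mathcal P_n$ be the class of models satisfying both assumptions. Since the betas are random, we measure the risk of a selection rule at signal level $\varepsilon$ by
$$
\mathcal R_n(\widehat S,\varepsilon)=\sup_{\mathbb P\in\mathcal P_n}\mathbb P\Big(\widehat S\ne S,\ \min_{j\in S}\|\beta_j\|_{L^2}\ge\varepsilon\Big),\qquad\min\varnothing=\infty. \tag{5}
$$

## 3 Selection Method and Theoretical Results

Section 3.1 defines the rule, and Section 3.2 gives the approximation result behind it. Sections 3.3 and 3.4 contain the upper and lower bounds.

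### 3.1 Selection Method

We truncate each coordinate separately, as in Mancini (2009):
$$
x_{ij}=\varphi\big(\sqrt n\,(X_{j,i/n}-X_{j,(i-1)/n})\big),\qquad\varphi(x)=x\mathbf 1_{\{|x|\le u\}},\qquad u=10L^2\sqrt{\log n}. \tag{6}
$$
Divide $[0,1]$ into $K$ blocks $[t_k,t_k+1/K]$ of $m=n/K$ observations, where $K$ is a multiple of five. We take $m$ to be an integer; block sizes that differ by one change only constants. Consecutive sets of five blocks form *groups* $g=[s_g,s_g+\ell]$ of length $\ell=5/K$.

Let $\mathbf x_{jk}\in\mathbb R^m$ collect the $x_{ij}$ in block $k$, and let $\mathbf X_{Ak}$ have the columns $\mathbf x_{jk}$, $j\in A$. For $A\subseteq B\subseteq\{1,\dots,p\}$, define
$$
Q_k(A)=\frac1n\min_\gamma\|\mathbf x_{0k}-\mathbf X_{Ak}\gamma\|^2,\qquad G(A,B)=\sum_g\operatorname*{median}_{k\in g}\{Q_k(A)-Q_k(B)\}. \tag{7}
$$
Given $\lambda>0$, call $A$ *adequate* if
$$
G(A,A\cup D)\le\lambda|D|\quad\text{for all $D$ disjoint from $A$ with }|D|\le q. \tag{8}
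$$
The full model is adequate. Let $\widehat S$ be an adequate model of smallest size, with ties broken by a fixed rule.

Seeking the sparsest model that passes a residual check is in the spirit of Candès and Tao (2007). The median protects against blocks in which a beta jumps. Andersen et al. (2012) use medians of neighboring returns similarly against price jumps.

### 3.2 Block Approximations

A step function with $K$ steps approximates a Brownian path with squared error of order $1/K$. This suggests that a beta of norm $\varepsilon$ is visible only if $K\gg\varepsilon^{-2}$. The next lemma shows that about $\varepsilon^{-1}$ blocks suffice.

Call a group *$\vartheta$-stable for $j$* if $\sup_{t\in g}|\beta_{j,t}-\beta_{j,s_g}|\le\vartheta|\beta_{j,s_g}|$. Put $q_*=\min(q,\log n)$.

**Lemma 1.** Suppose Assumption 2 holds, $q,K\le n$, and $\varepsilon^2K^2/q_*^3\to\infty$. Fix $\vartheta\in(0,1]$. With probability approaching one, every $j\in S$ with $\|\beta_j\|_{L^2}\ge\varepsilon$ satisfies
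$$
\ell\sum_{g\ \vartheta\text{-stable for }j}\beta_{j,s_g}^2\ge\frac{\varepsilon^2}8. \tag{9}
$$

The underlying principle, that a small semimartingale has small quadratic variation, is that of Norris's (1986) lemma. We need it with a sharp exponent, with jumps, and simultaneously for all relevant factors.

### 3.3 Model Selection Consistency

Put $\eta=\Lambda n^{r/2-1}\log^2n$ and $h=K^{-1}+\eta$. We require that, for some fixed $\delta>0$,
$$
n^\delta\le K\le\sqrt{n/q},\qquad\eta\le n^{-\delta}, \tag{10}
$$
and we define
$$
\psi_n=\frac{K+\log p}{n}+\frac{q_*^3}{K^2}+\eta^2+\frac{h\log p\,\log^2n}{K^2}. \tag{11}
$$

**Theorem 1.** Let $r\in[0,2)$ and suppose (10) holds. If $\lambda/\psi_n\to\infty$ and $\varepsilon^2/\lambda\to\infty$, then $\mathcal R_n(\widehat S,\varepsilon)\to0$.

On $\{\widehat S=S\}$, any estimator refitted on the selected factors equals its oracle version. This includes the spline estimator of KY with any degree and knots.

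In the setting of KY, taking $K\asymp\sqrt n$ gives $\psi_n\asymp n^{-1/2}+(\log p)/n$. Theorem 1 therefore yields the oracle property for fixed betas throughout their range $\log p=o(n)$. If $L$ and $q$ are unknown there, a diagonal argument replaces them by slowly diverging sequences.

Smaller values of $K$ reach much weaker signals. The tuning conditions of KY force a penalty $\lambda\gg n^{-1/2}\log n$. Their oracle fit cannot be the global minimizer if a factor has a positive fitted sum of squares below $2\lambda$, since deleting or shrinking that factor lowers the criterion. For fixed $q$ and polynomial $p$, Theorem 1 with $K\asymp n^{1/3}$ needs only $\lambda\gg n^{-2/3}$.

If the betas do not jump, the median is unnecessary and the truncated $\ell_1$-penalty of Shen et al. (2012) has the same guarantee. With a piecewise constant basis, the criterion of KY takes the form
$$
\frac1{2n}\sum_k\Big\|\mathbf x_{0k}-\sum_{j\ge1}\gamma_{jk}\mathbf x_{jk}\Big\|^2+\lambda\sum_{j\ge1}\min\Big(\frac{|\gamma_j|_n}{\tau},1\Big),\qquad|\gamma_j|_n^2=\frac1n\sum_k\gamma_{jk}^2\|\mathbf x_{jk}\|^2.
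$$
Factor $j$ is selected if $|\gamma_j|_n>0$.

**Corollary 1.** Suppose the conditions of Theorem 1 hold, $V\equiv0$ and $\tau/\lambda\to0$. The conclusion of Theorem 1 then holds for any global minimizer of this criterion among fits with at most $q$ selected factors.

### 3.4 Minimax Optimality

Define
$$
\psi_n^*=\frac q{n\log n}+n^{-2/3}+\frac{\log p}n+\Lambda^2(n\log n)^{r-2}. \tag{12}
$$

**Theorem 2.** Let $L$ exceed a sufficiently large absolute constant. Suppose $2\le q\le\min(p,n)$, $p\to\infty$, $\varepsilon\to0$, and either $q\le\sqrt n$ or $q\varepsilon^2\le1$. If $\varepsilon^2/\psi^*_n\to0$, then
$$
\liminf_{n\to\infty}\ \inf_{\widetilde S}\ \mathcal R_n(\widetilde S,\varepsilon)\ge\frac12,
$$
where the infimum is over all selection rules.

The models in the proof have finitely many jumps and no co-jumps between the covariates and the residual, as in KY. Those for the first two terms have adapted beta volatilities that depend on the sampling grid. The bound is thus a statement about uniform performance, and it does not exclude better rates for exogenous betas.

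**Corollary 2.** Suppose $2\le q\le\sqrt n$, $\log p=o(n)$ and $\eta\le n^{-\delta}$ for some $\delta>0$. Choose $K\le\sqrt{n/q}$ with $K\asymp\min\{\sqrt{n/q},\,n^{1/3}+\log p\}$.

(i) If $\log p\le\sqrt{n/q}$, or if $q$ is bounded, then $\psi_n=O(\psi_n^*\log^8n)$.

(ii) If $q$ and $\Lambda$ are bounded, $r<4/3$, and $\log p\notin(n^{1/3}/\log^2n,\ n^{1/3}\log n)$, then $\psi_n\asymp\psi_n^*\asymp n^{-2/3}+(\log p)/n$.

Part (i) establishes (1). In part (ii) the bounds match without logarithmic loss, so infinite-variation jumps cost nothing for $r<4/3$.

Since $\sum_j\|\beta_j\|_{L^2}^2\le L^2$, the largest order of $\varepsilon^2$ compatible with $q$ relevant factors is $1/q$.

**Corollary 3.** Let $L$ be as in Theorem 2, $\Lambda$ bounded, $r<3/2$, $\log p\le n^{1/4}$, and $\min(p,n)\ge q\to\infty$. Take $\varepsilon^2=1/q$.

(i) If $q=o(\sqrt n/\log^{3/2}n)$, then $\mathcal R_n(\widehat S,\varepsilon)\to0$ for suitable $K$ and $\lambda$.

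(ii) If $q/\sqrt{n\log n}\to\infty$, then every rule has risk at least $1/2-o(1)$.

The lower bound also bears on inference. In the two models that give the first term of (12), $\beta_q$ is constant, equal to zero in one and at least $\varepsilon$ in the other. Hence, for $q\le\sqrt n$, no estimator of a single integrated beta has error $o_p(\sqrt{q/(n\log n)})$ uniformly over $\mathcal P_n$, even if $p=q$. In particular, the root-$n$ central limit theorem of KY cannot hold uniformly once $q/\log n\to\infty$.

## 4 Conclusions

A realized regression can select about $\sqrt n$ factors with time-varying betas, and in the worst case no more. The required signal strength is given by (1). Our bounds leave logarithmic gaps outside Corollary 2(ii), and we do not claim that they match when $q\to\infty$ and $\log p>\sqrt{n/q}$. Like the global minimizer of KY, our rule involves a combinatorial search. Fast computation and data-driven tuning remain open.

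## Appendix A: Proofs

**Notation.** For the upper bounds, it suffices to work along an arbitrary sequence of models in $\mathcal P_n$, with $n$ large and $\varepsilon\le L$. Constants $C$, and those implicit in $\lesssim$, depend only on $L,r,\delta$ and, in Section A.1, on $\vartheta$. We abbreviate "with probability approaching one" to w.p.a.1. The subscript in $\mathbb E_{i-1}$ and $\mathbb P_{i-1}$ denotes conditioning on $\mathcal F_{(i-1)/n}$.

A continuous vector martingale with $M_0=0$ and $\mathrm{tr}\langle M\rangle\le v$ satisfies
$$
\mathbb P(\sup\|M\|\ge x)\le2e^{-x^2/(2v)} \tag{A.1}
$$
in every dimension (cf. Kallenberg and Sztencel, 1991). This holds because $\cosh(s\|M\|)\exp(-s^2\mathrm{tr}\langle M\rangle/2)$ is a supermartingale. We also use it conditionally.

### A.1 Proof of Lemma 1

Put $\varpi=(\varepsilon K/q_*^{3/2})^{1/2}\to\infty$, $H^2=\varpi q_*^{1/2}\varepsilon$ and $w=\varepsilon^2/H^2$. Then $w\to0$, $\ell\le\varepsilon\le H^2$, and
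$$
\frac w\ell=\frac{\varpi q_*}5,\qquad\frac{H^2}w=\varpi^2q_*,\qquad\frac{\ell q_*H^2}{\varepsilon^2}=\frac5\varpi. \tag{A.2}
$$
Let $\tau_j$ be the first time that $|\beta_j|\ge H$.

**(i) Paths with $\tau_j\le1$.** This case requires $H\le L$. We claim that, w.p.a.1, each such $\tau_j$ lies in an interval of length $w$ on which $\beta_j$ has oscillation at most $\vartheta H/2$.

For any stopping time $\sigma$, Assumption 2 and the inequalities of Doob and Markov show that the vector $\beta$ has a larger oscillation on $[\sigma,(\sigma+w)\wedge1]$ with probability $O(w/H^2)$. Taking $\sigma=0$ and $\sigma=1-w$ settles all $\tau_j\notin[w,1-w]$. If $q_*=q$, take $\sigma=\tau_j\wedge1$ for each $j$. The total failure probability is $O(qw/H^2)=O(\varpi^{-2})$.

Suppose instead that $q_*=\log n$. By (A.1), w.p.a.1 the continuous part $\int\alpha_0+M_0$ has oscillation $O(\sqrt{w\log n})=o(H)$ on all intervals of length $w$. The claim can then fail only if $V$ increases by at least $\vartheta H/4$ on both $(\tau_j-w,\tau_j]$ and $(\tau_j,\tau_j+w]$. In that case
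$$
\Pi:=\int_{(0,1]}(V_{(s+2w)\wedge1}-V_s)\,dV_s\ge(\vartheta H/4)^2.
$$
The variable $\Pi$ does not depend on $j$, and optional projection gives $\mathbb E\Pi\le2L^2w=o(H^2)$. This proves the claim.

On the interval in the claim, $|\beta_j|\ge H/2$. The groups inside it are therefore stable, and their total length is at least $w-2\ell\ge w/2$. The left side of (9) is at least $wH^2/8=\varepsilon^2/8$.

**(ii) Paths with $\tau_j=\infty$.** Let $\sigma_j$ be the first time that $\int_0^t\beta_j^2\,ds=\varepsilon^2$, and put $\tau=\tau_j\wedge\sigma_j\wedge1$. On the whole probability space, define $\gamma_t=\beta_{j,t}$ for $t<\tau$ and $\gamma_t=\beta_{j,\tau-}$ for $t\ge\tau$, with $\gamma\equiv0$ if $\tau=0$. Then $|\gamma|\le H$.

The compensator of $V$ is dominated by $L\,dt$. Compensating the finite-variation part of $\gamma$ therefore gives $\gamma=\gamma_0+\int\widetilde\alpha\,dt+N$, where $|\widetilde\alpha_t|\le(\|\alpha_{0,t}\|+L)\mathbf 1_{\{t\le\tau\}}$ and $N$ is a bounded martingale. By Itô's formula and the Cauchy–Schwarz inequality,
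$$
\mathbb E\big[[N]_1-[N]_s\mid\mathcal F_s\big]=\mathbb E\Big[\gamma_1^2-\gamma_s^2-2\int_s^1\gamma_t\widetilde\alpha_t\,dt\ \Big|\ \mathcal F_s\Big]\le H^2+4L\varepsilon\lesssim H^2.
$$
Let $o_g=\sup_{t\in g}|\gamma_t-\gamma_{s_g}|\le2H$. Doob's inequality yields $\mathbb E[\sum_{g'\ge g}o_{g'}^2\mid\mathcal F_{s_g}]\lesssim H^2+\ell\lesssim H^2$ for every $g$. Applying Markov's inequality at successive passage times of the partial sums gives
$$
\mathbb P\Big(\sum_go_g^2>CxH^2\Big)\le2^{-x},\qquad x=1,2,\dots
$$
Take $x=\lceil q_*\sqrt\varpi\rceil$, so that $q2^{-x}\to0$. By (A.2), w.p.a.1 we have $\ell\sum_go_g^2\lesssim\varepsilon^2/\sqrt\varpi$ for all $j\in S$.

Now suppose $\tau_j=\infty$ and $\|\beta_j\|_{L^2}\ge\varepsilon$, and split $\varepsilon^2=\int_0^{\sigma_j}\beta_j^2\,dt$ by groups. The last group contributes at most $\ell H^2=o(\varepsilon^2)$. An earlier group contributes at most $4\ell\beta_{j,s_g}^2$ if it is stable, and at most $\ell(1+1/\vartheta)^2o_g^2$ otherwise. The unstable groups thus contribute $o(\varepsilon^2)$, and (9) follows. ∎

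### A.2 Properties of Truncated Increments

Condition (10) gives $h\le2n^{-\delta}$, $m\ge\sqrt n$, $\sqrt{q/n}\le h$ and $q\le m/K\le mh$. Put
$$
\xi_{ij}=\sqrt n\,(X^c_{j,i/n}-X^c_{j,(i-1)/n}),\qquad a_{ij}=x_{ij}-\xi_{ij}.
$$
We call $g_i$ *sub-Gaussian* if $\mathbb E_{i-1}e^{g_i^2/C}\le2$, and *sub-exponential* if $\mathbb E_{i-1}e^{|g_i|/C}\le2$. A product of two sub-Gaussian variables is sub-exponential. Since $u^2\asymp\log n$, splitting at $|g_i|=Cu$ shows that, for sub-Gaussian $g_i$ and any random $\pi\in[0,1]$,
$$
\mathbb E_{i-1}[|g_i|^s\pi]\lesssim u^s\,\mathbb E_{i-1}\pi+n^{-6},\qquad s=1,2. \tag{A.3}
$$
A vector $v\in\mathbb R^{p+1}$ is *admissible* if it is $\mathcal F_{(i-1)/n}$-measurable, has norm at most $1+L$, and is supported on coordinate $0$ and at most $2q$ other fixed coordinates. By (A.1), $v^\top\xi_i$ is then sub-Gaussian. All spot variances are at most $2L^3$, so also $\mathbb P_{i-1}(|\xi_{ij}|>u/2)\le2n^{-6}$.

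**Lemma A.1.** Let $B\subseteq\{0,\dots,p\}$ with $|B|\le3q$, and let $v,v'$ be admissible.

(i) $\sum_{j\in B}\mathbb E_{i-1}a_{ij}^2\lesssim h/\log n$.

(ii) $|\mathbb E_{i-1}[(v^\top\xi_i)(v'^\top a_i)]|\lesssim h$.

(iii) For a constant $\kappa_0>0$, $\mathbb E_{i-1}e^{\kappa_0a_{ij}^2}\le1+n^{\delta/2}\mathbb E_{i-1}a_{ij}^2+1/n$. Both $a_{ij}$ and $\varphi(v^\top a_i)$ are sub-Gaussian.

*Proof.* Let
$$
\pi_j=(u/\sqrt n)^{-r}\int_{(i-1)/n}^{i/n}\int(|z_j|^r\wedge1)F_t(dz)\,dt,\qquad\bar\pi_j=\mathbb E_{i-1}\pi_j.
$$
Then $u^2\sum_{j\in B}\pi_j\lesssim\eta/\log n$. Call a jump of $X_j$ large if its absolute size exceeds $u/\sqrt n$. The normalized increment is the sum of $\xi_{ij}$, the compensated small jumps $s_j$, a drift $d_j$, and the large jumps. Under either convention in (2),
$$
\mathbb E_{i-1}s_j^2\le u^2\bar\pi_j,\qquad|d_j|\le u\pi_j+L/\sqrt n\le u/4.
$$
Let $\mathcal E$ be the event that there is a large jump, or $|s_j|>u/4$, or $|\xi_{ij}|>u/2$. Then $\mathbb P_{i-1}(\mathcal E)\lesssim\bar\pi_j+n^{-6}$.

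The remainder $e_j=a_{ij}-s_j-d_j$ satisfies $|e_j|\le(2u+|\xi_{ij}|+|s_j|)\mathbf 1_{\mathcal E}$. By (A.3), $\mathbb E_{i-1}e_j^2\lesssim u^2\bar\pi_j+n^{-5}$. Hence $\mathbb E_{i-1}a_{ij}^2\lesssim u^2\bar\pi_j+1/n$. Summing over $B$ proves (i), as $q/n\le K^{-2}$.

Put $g=v^\top\xi_i$. Continuous and purely discontinuous martingales are orthogonal, so $\mathbb E_{i-1}[gs_j]=0$. Apply (A.3) to $gd_j$, and the Cauchy–Schwarz inequality and (A.3) to $(g\mathbf 1_{\mathcal E})e_j$. This gives $|\mathbb E_{i-1}[ga_{ij}]|\lesssim u^2\bar\pi_j+n^{-1/2}$. Since $\max_j|v'_j|\lesssim1$ and $\sum_j|v'_j|\lesssim\sqrt q$, (ii) follows.

For (iii), take $\kappa_0\le1$ so small that $e^{4\kappa_0u^2}\le n^{\delta/2}$ and $\mathbb E_{i-1}e^{8\kappa_0\xi_{ij}^2}\le2$. On $\{|\xi_{ij}|\le u\}$, use $|a_{ij}|\le2u$ and $e^x\le1+xe^x$. On the complement $|a_{ij}|\le2|\xi_{ij}|$, and the contribution is $O(n^{-3})$. The first of these bounds also applies to $\varphi(v^\top a_i)$. Sub-Gaussianity follows from $n^{\delta/2}h\to0$. ∎

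Call an array $(\chi_{jk})$, $0\le j\le p$, $1\le k\le K$, *light* if $\chi_{jk}\ge1$ is measurable at the end of block $k$ and $\mathbb P(\chi_{jk}>x\mid\mathcal F_{t_k})\le Ce^{-x/C}$. A sum of finitely many light arrays is light. For a light array, w.p.a.1,
$$
\max_j\sum_k\chi_{jk}\lesssim K+\log p,\qquad\max_j\sum_k\min(\chi_{jk}^2,\chi_{jk}\log^2n)\lesssim K+\log p\,\log^2n. \tag{A.4}
$$
To see this, let $z=\min(\chi_{jk}^2/b,\chi_{jk})$ with $b\ge1$. For a small constant $s$, $\mathbb E[e^{sz}\mid\mathcal F_{t_k}]\le1+C/b$. A Chernoff bound and a union bound give (A.4) on taking $b=1$ and $b=\log^2n$.

For adapted sub-exponential $g_i$, Bernstein's inequality for martingales states that
$$
\mathbb P\Big(\Big|\sum_{i\in k}(g_i-\mathbb E_{i-1}g_i)\Big|>C(\sqrt{mx}+x)\ \Big|\ \mathcal F_{t_k}\Big)\le2e^{-x}. \tag{A.5}
$$
The centered sum is thus $O(\sqrt{m\chi}+\chi)$ for a light $\chi$.

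We now introduce the block quantities.

- The residual vector is $U_{jk}=\mathbf x_{jk}-\mathbf X_{S_jk}\theta_{j,t_k}$. Replacing $x$ by $\xi$ in $U_{jk}$ and $\mathbf X_{Ak}$ defines $\bar U_{jk}$ and $\Xi_{Ak}$.
- The truncation errors are $E_{jk}=\sum_{i\in k}a_{ij}^2$ and $R_k=\sum_{j\in S\cup\{0\}}E_{jk}$.
- The suprema over block $k$ of $\|\theta_{j,t}-\theta_{j,t_k}\|$ and $|\beta_{j,t}-\beta_{j,t_k}|$ are $\omega_{jk}$ and $\omega'_{jk}$. Note that $\omega'_{jk}=0$ for $j\notin S$.
- A block is *calm* if $V$ increases by at most $K^{-1/2}$ on it.

**Lemma A.2.** There is a light array such that, with $\chi=\chi_{jk}$,
$$
E_{jk}\lesssim mh+\sqrt{m\chi}+\chi,\qquad E_{jk}\lesssim n^{\delta/2}\sum_{i\in k}\mathbb E_{i-1}a_{ij}^2+\chi, \tag{A.6}
$$
$$
\|\bar U_{jk}\|^2\lesssim m+\chi,\qquad\|\Xi_{S_jk}^\top\bar U_{jk}\|\lesssim m\omega_{jk}+\sqrt{m(q+\chi)}+\chi, \tag{A.7}
$$
$$
|U_{jk}^\top U_{0k}|\lesssim m(\omega'_{jk}+\omega_{jk}\omega_{0k}+h)+R_k+E_{jk}+\sqrt{m\chi}+\chi\qquad(j\ge1). \tag{A.8}
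$$
On calm blocks, also $\omega_{jk}^2\lesssim\chi_{jk}/K$.

*Proof.* It suffices to find a light array for each bound. The last assertion follows from (4) and (A.1). The first bounds in (A.6) and (A.7) follow from (A.5) and Lemma A.1. The second bound in (A.6) follows by iterating Lemma A.1(iii) over the block.

Put $Z_j=X_j^c-\int\theta_j^\top dX^c_{S_j}$. It is orthogonal to $X^c_{S_j}$, and $Z_0=Z$. The entries of $\bar U_{jk}$ are the normalized increments of $Z_j+\int(\theta_j-\theta_{j,t_k})^\top dX^c_{S_j}$. The spot covariance of this martingale with $X^c_{S_j}$ has norm at most $L\omega_{jk}$. A product of increments minus the corresponding covariation is a martingale difference. Applying (A.5) on a $1/2$-net of the unit sphere, with at most $5^q$ points, proves the second bound in (A.7). See Vershynin (2018, Chapter 4) for such nets.

For $j\ge1$, the martingales behind $\bar U_{jk}$ and $\bar U_{0k}$ have spot covariance at most $L(\omega'_{jk}+\omega_{jk}\omega_{0k})$ in absolute value. So (A.5) bounds $\bar U_{jk}^\top\bar U_{0k}$ as in (A.8). The vectors $U_{jk}-\bar U_{jk}$ and $U_{0k}-\bar U_{0k}$ have squared norms $O(R_k+E_{jk})$, which bounds their inner product.

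Each of the two cross terms has the form $\sum_ig_if_i$, where $g_i=v^\top\xi_i$, $f_i=v'^\top a_i$ and $\sum_if_i^2\lesssim R_k+E_{jk}$. We have
$$
|g_if_i-g_i\varphi(f_i)|\le f_i^2+g_i^2\mathbf 1_{\{|f_i|>u\}}.
$$
By Lemma A.1(i), (A.3) and Chebyshev's inequality, both terms on the right have conditional mean $O(h)$. By Lemma A.1(ii), so does $g_i\varphi(f_i)$. Applying (A.5) to the sub-exponential variables $g_i\varphi(f_i)$ and $g_i^2\mathbf 1_{\{|f_i|>u\}}$ proves (A.8). ∎

### A.3 Proof of Theorem 1

**Calm blocks.** Given the past, a block fails to be calm with probability at most $LK^{-1/2}$. The probability that some group has three such blocks is $O(K\cdot K^{-3/2})$. Hence, w.p.a.1, every median in (7) lies between the smallest and largest values on the calm blocks of its group.

**Truncation errors.** Put $\rho_k=\chi_{0k}+R_k/(mh)\ge1$. We claim that
$$
\sum_k\rho_k^2=O_p(K),\qquad\max_k\rho_k\lesssim\log^2n\quad\text{w.p.a.1}. \tag{A.9}
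$$
Both bounds hold for $\chi_{0k}$ by lightness. W.p.a.1, $|\xi_{ij}|\le u$ for all $i$ and all $j\in S\cup\{0\}$. Then $R_k=\sum_{i\in k}z_i$, where $z_i=\min(\sum_{j\in S\cup\{0\}}a_{ij}^2,\,8qu^2)$. Lemma A.1(i) gives
$$
\mathbb E\Big(\sum_{i\in k}z_i\Big)^2\lesssim mqh+(mh)^2,\qquad\mathbb E\exp\Big(\frac{\sum_{i\in k}z_i}{8qu^2}\Big)\le\exp\Big(\frac{Cmh}{qu^2}\Big).
$$
Since $q\le mh$, (A.9) follows. In particular, w.p.a.1 and uniformly in $k$, we have $R_k=o(m)$, $\|U_{0k}\|^2\lesssim m$ and $Q_k(S)\lesssim1/K$.

**Design matrices.** Let $D$ be disjoint from $S$ with $|D|\le q$, and put $B=S\cup D$. Call block $k$ *$B$-regular* if the eigenvalues of $\mathbf X_{Bk}^\top\mathbf X_{Bk}/m$ lie in $[1/(4L),4L]$. Let $N(D)$ count the blocks that are not. We claim that, w.p.a.1, for all such $D$,
$$
N(D)\lesssim|D|(K+\log p)/m. \tag{A.10}
$$
In particular, all blocks are $S$-regular.

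Apply (A.5) on a $1/4$-net with at most $9^{2q}$ points, and recall that $q=o(m)$. Given the past, the eigenvalues of $\Xi_{Bk}^\top\Xi_{Bk}/m$ leave $[1/(2L),2L]$ with probability at most $K^{-1}e^{-m/C}$. So this happens in at least $s>0$ blocks with probability at most $e^{-ms/C}$. A union bound over the at most $p^d$ sets of each size $d$ shows that the number of these blocks obeys (A.10).

By (A.6), (A.9) and Lemma A.1(i),
$$
\|\mathbf X_{Bk}-\Xi_{Bk}\|_F^2\le o(m)+C\sum_{j\in D}\chi_{jk}.
$$
Any other irregular block therefore has $\sum_{j\in D}\chi_{jk}\gtrsim m$. Now (A.4) proves (A.10).

**Scores.** For $j\ge1$, let $P_{jk}$ project onto the columns of $\mathbf X_{S_jk}$, and put
$$
\zeta_{jk}=\mathbf x_{jk}^\top(I-P_{jk})U_{0k}=U_{jk}^\top U_{0k}-U_{jk}^\top P_{jk}U_{0k},
$$
$$
T_{jk}=h^2\rho_k^2+\frac{h\rho_k\chi_{jk}}K+\frac{\chi_{jk}}m.
$$
We claim that, w.p.a.1, on all calm blocks,
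$$
\min(\zeta_{jk}^2/m^2,\,1)\lesssim(\omega'_{jk})^2+T_{jk}. \tag{A.11}
$$
This is trivial if $\chi_{jk}>m$, so assume $\chi_{jk}\le m$. Since $\omega_{jk}^2\omega_{0k}^2\lesssim h\rho_k\chi_{jk}/K$ and $R_k\le mh\rho_k$, (A.6) and (A.8) give the required bound for $U_{jk}^\top U_{0k}$.

For the other term, $S$-regularity gives
$$
\|P_{jk}U_{jk}\|\lesssim\|U_{jk}-\bar U_{jk}\|+m^{-1/2}\big(\|\Xi_{S_jk}^\top\bar U_{jk}\|+R_k^{1/2}\|\bar U_{jk}\|\big).
$$
The same inequality holds for the projection of $U_{0k}$ onto the larger span of $\mathbf X_{Sk}$. Lemma A.2 and $q\le mh$ now yield
$$
\frac{\|P_{jk}U_{jk}\|^2}m\lesssim h\rho_k+\frac{\chi_{jk}}K+\sqrt{\frac{\chi_{jk}}m},\qquad\frac{\|P_{jk}U_{0k}\|^2}m\lesssim h\rho_k.
$$
The product of the right sides is $O(T_{jk})$, which proves (A.11).

By (A.9), $\rho_k\chi_{jk}\lesssim\rho_k^2+\min(\chi_{jk}^2,\chi_{jk}\log^2n)$. With (A.4), this gives
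$$
\Psi:=\frac{K+\log p}n+\max_{j\ge1}\frac1K\sum_kT_{jk}=O_p(\psi_n). \tag{A.12}
$$
From here on we work on the intersection of the above events, and we use $\Psi=o_p(\lambda)$.

**Overfitting models.** Let $B=S\cup D$ as above. On a $B$-regular block, $|\zeta_{jk}|\lesssim m$ for $j\in B$, so the minimum in (A.11) can be dropped. If the block is also calm, the Frisch–Waugh–Lovell theorem gives
$$
Q_k(S)-Q_k(B)\lesssim\frac1{nm}\sum_{j\in D}\zeta_{jk}^2\lesssim\frac1K\sum_{j\in D}T_{jk}.
$$
On an irregular block the difference is at most $Q_k(S)\lesssim1/K$. By (A.10),
$$
G(S,B)\le\sum_{k\text{ calm}}\{Q_k(S)-Q_k(B)\}\lesssim|D|\Psi. \tag{A.13}
$$
Hence $S$ is adequate w.p.a.1, and then $|\widehat S|\le|S|$.

**Underfitting and misspecified models.** Let $|A|\le q$, and put $O=S\setminus A$, $D=A\setminus S$ and $B=A\cup S$. Let $\widehat\beta_{jk}$, $j\in S$, be the least-squares coefficients of model $S$ in block $k$. On calm blocks, (A.11) gives
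$$
|\widehat\beta_{jk}-\beta_{j,t_k}|=\frac{|\zeta_{jk}|}{\|(I-P_{jk})\mathbf x_{jk}\|^2}\le C_1\big(\omega'_{jk}+T_{jk}^{1/2}\big).
$$
Choose $\vartheta=1/(2+4C_1)$. If $g$ is $\vartheta$-stable for $j$ and $k\in g$ is calm, then $\widehat\beta_{jk}^2\ge\beta_{j,s_g}^2/8-C_1^2T_{jk}$.

Write $f_A,f_S,f_B$ for the fitted vectors in block $k$. As a combination of the columns of $\mathbf X_{Bk}$, the vector $f_S-f_A$ has coefficient $\widehat\beta_{jk}$ on each $j\in O$. On a $B$-regular block,
$$
\|f_B-f_A\|^2\ge\tfrac12\|f_S-f_A\|^2-\|f_B-f_S\|^2\ge\frac m{8L}\sum_{j\in O}\widehat\beta_{jk}^2-\|f_B-f_S\|^2.
$$
Let $\Gamma_g\le L^2$ be the sum of $\beta_{j,s_g}^2$ over those $j\in O$ for which $g$ is stable. It follows that every calm $k\in g$ satisfies
$$
Q_k(A)-Q_k(B)\ge\frac{\Gamma_g}{64LK}-e_k, \tag{A.14}
$$
where
$$
e_k=\frac CK\sum_{j\in O}T_{jk}+Q_k(S)-Q_k(B)+\frac CK\mathbf 1_{\{k\text{ not $B$-regular}\}}\ge0.
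$$
By (A.10), (A.12) and (A.13), $\sum_{k\text{ calm}}e_k\lesssim(|O|+|D|)\Psi$.

If $A\ne S$ and $|A|\le|S|$, then $|O|\ge\max(1,|D|)$. Take medians in (A.14), sum over groups, and apply Lemma 1. On the event $\min_{j\in S}\|\beta_j\|_{L^2}\ge\varepsilon$, outside a set of vanishing probability, all such $A$ satisfy
$$
G(A,A\cup O)\ge|O|(\varepsilon^2/C-C\Psi)>\lambda|O|.
$$
None of them is adequate, so $\widehat S=S$. ∎

### A.4 Proof of Corollary 1

All blocks are now calm. Put $Q=\sum_kQ_k$. On the event used in the last step, (A.13), (A.14) and Lemma 1 give
$$
Q(A)-Q(S)\ge|O|\varepsilon^2/C-C(|O|+|D|)\Psi,\qquad|A|\le q.
$$
So $S$ uniquely minimizes $Q(A)/2+\lambda|A|$ over these sets.

Comparison with the zero fit shows that a global minimizer of the penalized criterion has bounded loss. Deleting a factor with $x=|\gamma_j|_n\in(0,\tau)$ would change the criterion by at most $Cx+x^2/2-\lambda x/\tau<0$. Hence the penalty at the minimizer equals $\lambda$ times the number of selected factors. At any other fit the penalty is at most that product, so the selected set minimizes $Q(A)/2+\lambda|A|$. ∎

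### A.5 Proof of Theorem 2

Passing to subsequences, we may assume that $\varepsilon^2$ is of smaller order than one fixed term of (12). For three of the terms, we construct two models with different $S$ that satisfy the signal condition w.p.a.1 and whose data have total variation distance $o(1)$. The two error probabilities of any rule then sum to at least $1-o(1)$. Unused covariates are independent standard Brownian motions.

The Gaussian formula for the Kullback–Leibler divergence and Pinsker's inequality (Tsybakov, 2009) give
$$
d_{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma')\big)\le2\|\Sigma-\Sigma'\|_F\qquad\text{if }\Sigma\succeq I. \tag{A.15}
$$

In parts (i) and (ii), we measure time in sampling intervals, so $t\in[0,n]$, and multiply prices by $\sqrt n$. Let $W$ and $B$ be independent standard Brownian motions of dimensions $d$ and $1$, with unit increments $x_i$ and $z_i$. Put
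$$
w_t=W_t-W_{\lfloor t\rfloor},\qquad b_t=B_t-B_{\lfloor t\rfloor},\qquad N_t=\int_0^t(w_s\,dB_s+b_s\,dW_s).
$$
Integration by parts gives $N_t-N_{\lfloor t\rfloor}=w_tb_t$ and
$$
N_i-N_{i-1}=x_iz_i,\qquad\int_{i-1}^i(N_t-N_{i-1})^\top dW_t=\int_{i-1}^if_i(s)\,dB_s, \tag{A.16}
$$
where $f_i(s)=\int_s^iw_t^\top dW_t$. The last integral in (A.16) is a Wiener integral given $W$. Let $\bar f_i=\int_{i-1}^if_i(s)\,ds$, and note that $\mathbb Ef_i(s)^2\le d$. For $d\le n$, w.p.a.1,
$$
\frac{d\,\mathrm{tr}\langle N\rangle_t}{dt}=\|w_t\|^2+d\,b_t^2\lesssim d\log n\qquad\text{for all }t. \tag{A.17}
$$

**(i) The term $q/(n\log n)$.** Here $q\varepsilon^2\le1$ under either hypothesis. Put $d=q-1$, $\kappa=3\varepsilon/d$, $\sigma_\pm=1\pm\kappa d/2$ and $v_\pm=1+\sigma_\pm^2$. For each sign, define
$$
\gamma_t=\gamma_0\pm\kappa N_t,\qquad G_t=\int_0^t\gamma_s^\top dW_s+\sigma_\pm B_t+B'_t.
$$
Take $\gamma_0=0$ under $+$ and $\gamma_0\sim\mathcal N(0,2\kappa I_d)$ under $-$. The process $B'$ is a standard Brownian motion. Let $G'$ be a Brownian motion with variance rate $v_-$ under both signs, and let $\gamma_0,W,B,B',G'$ be independent. Set
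$$
(X_1,\dots,X_d)^\top=W,\qquad X_q=G+G',\qquad Y=G-G'+\frac2{\sqrt d}\sum_{j\le d}W_j.
$$

*The betas.* Projecting $Y$ on the covariates gives
$$
\beta_q=\frac{v_\pm-v_-}{v_\pm+v_-},\qquad\beta_j=\frac2{\sqrt d}+(1-\beta_q)\gamma_j\quad(j\le d).
$$
Under $-$, $\beta_q=0$ and $S=\{1,\dots,d\}$. Under $+$, $\beta_q=(3/2+o(1))\varepsilon$ and $S=\{1,\dots,q\}$.

By Bernstein's inequality, $\max_j\langle N_j\rangle_n\lesssim n$ w.p.a.1. With (A.1), this gives
$$
\max_j\sup_t|\gamma_{j,t}|=O_p\big(\sqrt{\kappa\log2d}+\kappa\sqrt{n\log n}\big)=o_p(d^{-1/2}).
$$
The last step uses $d\le\varepsilon^{-2}$ and $\varepsilon^2n\log n=o(d)$. So both models satisfy the signal condition w.p.a.1.

*The assumptions.* By (A.17), the spot covariance of $\gamma$ in the original time scale has trace $O(n\kappa^2d\log n)=o(1)$ w.p.a.1. Stop $\gamma$ when this trace or $\|\gamma\|$ reaches one, and replace it by zero if $\|\gamma_0\|>1$. This changes the data with probability $o(1)$, and Assumption 1 then holds.

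We have $\theta_q=\gamma$. For $j\le d$, $\theta_j=0$ under $-$, while under $+$,
$$
\theta_j=\frac{\gamma_j}{\gamma_j^2+v_++v_-}\,\big(-(\gamma_l)_{l\ne j},\ 1\big).
$$
On the unit ball, this map and its first two derivatives have operator norms bounded independently of $d$. Itô's formula gives Assumption 2 with $V\equiv0$.

*The data.* Consider the unstopped models. Given $W$, the unit increments
$$
g_i=\gamma_{i-1}^\top x_i+\int_{i-1}^i(\sigma_\pm\pm\kappa f_i)\,dB+B'_i-B'_{i-1}
$$
of $G$ are centered Gaussian with covariance $\Sigma^\pm\succeq I$. Since $\gamma_i=\gamma_{i-1}\pm\kappa x_iz_i$, the matrices $P_i^\pm=\mathrm{Var}(\gamma_i\mid W)$ satisfy $P_i^-=P_i^++2\kappa I$. For $l>i$,
$$
\Sigma^\pm_{il}=x_l^\top\big\{P^\pm_{i-1}x_i\pm\kappa x_i(\sigma_\pm\pm\kappa\bar f_i)\big\}=x_l^\top\big\{P_{i-1}^\pm\pm\kappa I+\kappa^2(d/2+\bar f_i)I\big\}x_i.
$$
This is the same for both signs. On the diagonal,
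$$
\Sigma^\pm_{ii}=x_i^\top P^\pm_{i-1}x_i+\sigma_\pm^2\pm2\kappa\sigma_\pm\bar f_i+\kappa^2\int_{i-1}^if_i^2\,ds+1,
$$
so $\Sigma^+_{ii}-\Sigma^-_{ii}=2\kappa(d-\|x_i\|^2+2\bar f_i)$. Therefore
$$
\mathbb E\|\Sigma^+-\Sigma^-\|_F^2\lesssim n\kappa^2d=9n\varepsilon^2/d\to0.
$$
The data are the same function of $(W,G',g_1,\dots,g_n)$ in both models. By (A.15), their total variation distance tends to zero.

**(ii) The term $n^{-2/3}$.** Take $d=1$, $X_1=W$ and $\kappa=n^{-2/3}$. In the first model, $Y=B$ and $S=\varnothing$. In the second, $Y=\int\beta\,dW+B$, where
$$
\beta_t=\beta_0-\kappa\int_0^t\beta_{\lfloor s\rfloor}\,ds-2\kappa N_t
$$
and $\beta_0\sim\mathcal N(0,2\kappa)$ is independent of $(W,B)$. Thus $\beta_i=(1-\kappa)\beta_{i-1}-2\kappa x_iz_i$.

*The data.* The variances $P_i=\mathrm{Var}(\beta_i\mid W)$ satisfy
$$
P_i-2\kappa=(1-\kappa)^2(P_{i-1}-2\kappa)+4\kappa^2(x_i^2-1)+2\kappa^3,
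$$
so $\mathbb E(P_i-2\kappa)^2\lesssim\kappa^3$. The increments of $Y$ are
$$
y_i=\beta_{i-1}\widetilde x_i+\int_{i-1}^i(1-2\kappa f_i)\,dB,\qquad\widetilde x_i=x_i-\kappa\int_{i-1}^i(t-i+1)\,dW_t.
$$
Given $W$, they are centered Gaussian with a covariance matrix $\Sigma$ such that $\mathbb E(\Sigma_{ii}-1)^2\lesssim\kappa^2$. For $l>i$, $\Sigma_{il}=(1-\kappa)^{l-i-1}\widetilde x_lC_i$, where
$$
C_i=\mathrm{Cov}(\beta_i,y_i\mid W)=(1-\kappa)P_{i-1}\widetilde x_i-2\kappa x_i(1-2\kappa\bar f_i).
$$
The leading terms cancel, and $\mathbb EC_i^2\lesssim\kappa^3$. As $\widetilde x_l$ is independent of $C_i$, we get $\mathbb E\|\Sigma-I\|_F^2\lesssim n\kappa^2\to0$. Now (A.15) applies.

*The signal and the assumptions.* Squaring and summing the recursion for $\beta_i$ gives
$$
(2\kappa-\kappa^2)\sum_i\beta_{i-1}^2=4\kappa^2\sum_ix_i^2z_i^2+O_p(\kappa+\kappa^{3/2}\sqrt n)=4\kappa^2n\,(1+o_p(1)).
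$$
Also $\mathbb E(\beta_t-\beta_{\lfloor t\rfloor})^2\lesssim\kappa^2$. In the original time scale, therefore, $\|\beta\|_{L^2}^2=2\kappa(1+o_p(1))$, which exceeds $\varepsilon^2$ w.p.a.1.

In that scale, the integrated squared drift of $\beta$ is $2n^2\kappa^3(1+o_p(1))=2+o_p(1)$. Its spot variance is uniformly $O_p(n\kappa^2\log n)=o_p(1)$. Hence $\sup|\beta|\le\sqrt2+o_p(1)$. Stopping as in part (i) enforces Assumption 2 and changes the data with probability $o(1)$.

**(iii) The term $(\log p)/n$.** Return to the original scale. Let $X$ and $B$ be independent standard Brownian motions, and consider the $p$ models $Y=\varepsilon X_j+B$. The data in each have Kullback–Leibler divergence $n\varepsilon^2/2$ from the model $Y=B$. By Fano's inequality, the average error probability is at least $1-(n\varepsilon^2/2+\log2)/\log p\to1$.

**(iv) The jump term.** We adapt the construction of Jacod and Reiß (2014). Let $f$ be an even real Schwartz function whose Fourier transform equals $t^2/2$ on $[-1,1]$. Let $f_\pm$ be its positive and negative parts, and put $U=4\sqrt{n\log n}$.

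Let $G$ be a symmetric Lévy process with Lévy density $4\varepsilon U^3f_\pm(Ux)$ and Gaussian variance $v_+=1+4\varepsilon$ or $v_-=1$. Its Lévy measure has $r$-th absolute moment $O(\varepsilon U^{2-r})=o(\Lambda)$. For $|t|\le U$,
$$
\int(e^{itx}-1)\,4\varepsilon U^3f(Ux)\,dx=2\varepsilon t^2,
$$
so the two characteristic exponents agree there.

The normalized increments thus have characteristic functions that agree for $|t|\le4\sqrt{\log n}$ and are bounded by $e^{-t^2/2}$. By Fourier inversion, their densities differ by $O(n^{-8})$ uniformly. Their variances are bounded, so splitting at $|x|=n$ shows that the $L^1$ distance is $O(n^{-2})$. For $n$ increments the total variation distance is $O(1/n)$.

With independent standard Brownian motions $G'$ and $G''$, set
$$
Y=\tfrac12(G+G'),\qquad X_2=\tfrac12(G-G'),\qquad X_1=Y+G''.
$$
Then $\beta_1=v_\pm/(2v_\pm+1)\ge1/3$ and $\beta_2=(v_\pm-1)/(2v_\pm+1)$. The latter is zero under $-$ and at least $\varepsilon$ under $+$. All characteristics are constant and both models belong to $\mathcal P_n$. ∎

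### A.6 Proofs of Corollaries 2 and 3

The choice of $K$ in Corollary 2 satisfies $K\gtrsim n^{1/4}$, so (10) holds after decreasing $\delta$. Moreover,
$$
K/n\lesssim n^{-2/3}+(\log p)/n,\qquad K^{-2}\lesssim q/n+n^{-2/3},\qquad\eta^2\le\psi_n^*\log^6n.
$$
It remains to bound the last term of (11). If $\log p\le\sqrt{n/q}$, then $\log p\lesssim K$ and that term is $O(h^2\log^2n)$. Otherwise, for bounded $q$, we have $K\asymp\sqrt n$ and the term is $o((\log p)/n)$. This proves Corollary 2(i).

In part (ii), $h\lesssim n^{-1/3}$. The last term is $O(n^{-2/3})$ if $\log p\le n^{1/3}/\log^2n$. If $\log p\ge n^{1/3}\log n$, then $K\gtrsim n^{1/3}\log n$ and the term is $O((\log p)/n)$.

In Corollary 3(i), $\log p\le\sqrt{n/q}$, so the same bounds give $\psi_n\lesssim(q/n+n^{-2/3}+\eta^2)\log^3n=o(1/q)$. Apply Theorem 1 with $\lambda=\sqrt{\psi_n/q}$. In Corollary 3(ii), $\varepsilon^2=o(q/(n\log n))$, and Theorem 2 applies. ∎
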